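# Aperiodic Optima and Undecidability in the Continuous Limit of Similarity Cache Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a network of similarity caches, a request may be answered by a nearby object stored anywhere along its route. Garetto, Leonardi and Neglia solved the continuous placement problem, in the plane with the norm-1 distance, for chains and for equi-depth trees with equal cache sizes at each level. Their optimum consists of regular tessellations, and every leaf pays what it would pay on a private chain. We show that this description breaks down when sizes may differ within a level, even under uniform demand. In the large-catalog limit, there is a tree with six leaves on which every piecewise periodic placement is strictly suboptimal. It is undecidable whether a six-leaf tree attains the cost of private chains. On one fixed tree, the optimal cost has a non-computable breakpoint as the cache sizes vary. For non-tree networks in which each ingress reaches two caches, we obtain aperiodicity and undecidability for every norm in every dimension $d\ge2$. The networks are large and purpose-built, and the results concern exact optimality.

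## 1. Introduction

A similarity cache may answer a request with a stored object that is only close to the requested one, paying a cost that grows with their distance. The idea arose in multimedia retrieval and advertising [3, 4], and is now also used to serve language models [7]. Objects are usually vectors and catalogs are very large, so it is natural to treat the catalog as a continuum.

The continuous problem for one cache was analyzed in [2]. Gradient-based policies were proposed in [5] for one cache and in [6] for a network. Our starting point is the work of Garetto, Leonardi and Neglia [1], who asked what optimal placements look like in a network. In the norm-1 plane they showed that each cache of a chain should tessellate a region of its own. They extended this to equi-depth trees by comparing the tree with a system of private chains, one per leaf. For a tandem fed at both nodes they found that the regions are no longer separate, and proposed two shifted tessellations.

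All these solutions are locally periodic, as Gersho's conjecture [8] would suggest for a single quantizer. This leaves open whether general networks, or at least general trees, admit some richer family of periodic solutions. It also leaves open how to recognize the networks in which sharing caches costs nothing. We answer both questions negatively.

Our source of aperiodicity is the theory of Wang tiles [9, 10]. Radin [11] used aperiodic tiles to design particle interactions with no periodic ground state, and Fernique [12] raised similar questions for packings of unequal disks. Undecidability is also known for tilings by one specially designed shape [13]. In a cache tree neither the interaction nor the shapes can be designed. All balls are parallel squares, every route taken alone has a piecewise periodic optimum, and shared caches always have smaller squares than the caches below them.

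Our contributions, all for uniform demand in the large-catalog limit, are the following:

1. In the norm-1 plane, we construct a six-leaf tree on which no piecewise periodic placement is optimal (Theorem 3.1).
2. In the same setting, with approximation cost equal to distance, we prove that it is undecidable whether a six-leaf tree attains the private-chain cost (Theorem 3.1).
3. We give one such tree, and a segment of cache-size vectors, along which that cost is attained exactly up to a non-computable threshold (Theorem 3.2).
4. For non-tree networks in which each ingress reaches two caches, we prove aperiodicity and undecidability for every norm on $\mathbb R^d$, $d\ge2$ (Theorem 4.1). The proof needs no knowledge of the densest packings of that norm.

## 2. Main assumptions and problem formulation

We use the continuous model of [1], with optimal forwarding. Objects are the points of $[0,L]^d$. Answering a request for $x$ with $y$ costs $\|x-y\|^\gamma$, where $\gamma>0$. Requests arrive with unit spatial density at each *ingress*.

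Ingress $i$ reaches cache $j$ at cost $h(i,j)\in[0,\infty]$. It reaches the repository, which holds every object, at a finite cost $h_i$. Each request is served at the smallest total cost. Cache $j$ holds at most $\kappa_jL^d$ objects, and we call $\kappa_j\ge0$ its *size*.

Let $c_L$ be the optimal total cost divided by $L^d$, and let
$$c^*=\liminf_{L\to\infty}c_L .$$
In this limit, retrieval and approximation costs remain comparable.

In a *tree*, the repository is the root and the ingresses are the leaves. A request may use the caches on its path to the root. Link costs are positive and add up along paths.

A placement in $\mathbb R^d$ is *periodic* if the contents of all caches are invariant under a common lattice of rank $d$. A *piecewise periodic placement* uses finitely many periodic placements, each on a positive fraction of the volume. Its cost per unit volume and its densities of stored objects are the corresponding weighted averages, and the densities must not exceed the sizes $\kappa_j$. Repeating a good placement of a large cube shows that periodic placements come arbitrarily close to $c^*$. The question is whether they reach it.

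### 2.1 The decoupled bound

Let $\omega$ be the volume of the unit ball, and put $\sigma_{ij}=(h_i-h(i,j))_+$. Let $\tau_i$ be the least $\tau\ge0$ such that
$$\omega\sum_j\kappa_j(\sigma_{ij}-\tau)_+^{d/\gamma}\le1,$$
and set $r_{ij}=(\sigma_{ij}-\tau_i)_+^{1/\gamma}$.

Fix $i$. For an object $y$ in cache $j$, let $\psi_y(x)=(r_{ij}^\gamma-\|x-y\|^\gamma)_+$. Compared with using the repository, a request for $x$ saves at most
$$\tau_i+\max_y\psi_y(x)\ \le\ \tau_i+\sum_y\psi_y(x). \tag{1}$$
Integrating gives $c_L\ge c_0$, where
$$c_0=\sum_i\Big(h_i-\tau_i-\frac{\omega\gamma}{d+\gamma}\sum_j\kappa_jr_{ij}^{d+\gamma}\Big).$$

In the norm-1 plane, ingress $i$ alone attains its term of $c_0$: each cache $j$ tessellates its own region with balls of radius $r_{ij}$. Thus $c_0$ is the cost of the private chains in [1], and the result of [1] on equi-depth trees gives $c^*=c_0$.

Call a placement *conflict-free* if, for each $i$, the open balls of radii $r_{ij}$ around the stored objects are pairwise disjoint. A *perfect placement* is a stationary random placement in $\mathbb R^d$ that is almost surely conflict-free and gives cache $j$ intensity $\kappa_j$. When $\tau_i>0$, the balls of ingress $i$ have volume fraction one, so in a perfect placement they almost surely tile the space.

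**Proposition 2.1.** *Suppose that every cache of positive size has $r_{ij}>0$ for some $i$. Then $c^*=c_0$ if and only if a perfect placement exists. Every piecewise periodic placement costs at least $c_0$. If one costs exactly $c_0$, then some perfect placement is almost surely periodic.*

The compactness proof is in Appendix A. All our networks satisfy the hypothesis.

### 2.2 Periodic coloring problems

A *coloring problem* of period $n\ge3$ specifies a set of *active* sites of $\mathbb Z^2$, and a mark "$=$" or "$\ne$" on each grid edge joining two active sites. These data are $n\mathbb Z^2$-periodic. A *solution* colors the active sites with three colors and respects all marks. We sometimes allow one class of edges between active sites, modulo $n\mathbb Z^2$, to be a *probe*, which carries no constraint.

**Proposition 2.2.** *From a Wang tile set one can compute a coloring problem without a probe whose solutions map onto the tilings, with periodic solutions mapping to periodic tilings. Given a set of marked tiles, the construction can include a probe whose copy in period cell $z$ has equal colors exactly when the tile at $z$ is marked.*

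The reduction uses standard gadgets and is given in Appendix B. Colorings are useful here because their symmetry fixes the frequencies of local patterns. We can therefore choose cache sizes without knowing a solution.

Given a solution, label every site with its position modulo $n$ and its color, if any. Average over color permutations and over translations in growing boxes, and take a weak limit. This gives a stationary random labeled solution whose law is invariant under color permutations. We call it a *symmetric solution*.

## 3. Tree topologies

In this section $d=2$ and the distance is the norm-1.

**Theorem 3.1.**

*(a) For every $\gamma>0$ there is a tree with six leaves on which every piecewise periodic placement costs strictly more than $c^*$.*

*(b) For $\gamma=1$, no algorithm decides whether $c^*=c_0$, given a six-leaf tree with rational link costs and cache sizes.*

**Theorem 3.2.** *Let $\gamma=1$. There are a six-leaf tree with rational link costs, cache sizes $\kappa(\theta)$ affine in $\theta\in[0,1]$ with rational coefficients, and a non-computable $\theta^*\in(0,1)$ with the following property. The bound $c_0(\theta)$ is affine, and $c^*(\theta)=c_0(\theta)$ if and only if $\theta\le\theta^*$.*

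**Remark 1.** Insert nodes of size zero so that all routes have nodes at the same distances from the root, and extend the leaves to a common distance. Our trees then satisfy every assumption on equi-depth trees in [1] except equality of the sizes within a level.

The map $(x,y)\mapsto(x+y,x-y)$ turns the norm-1 into the maximum norm and doubles areas. We therefore work with the maximum norm, whose balls are axis-parallel squares.

### 3.1 The tree

Write the total link cost from cache $j$ to the root as $(a_j/2)^\gamma$, and call $a_j$ the *side* of $j$. A leaf below $j$ with $\tau_i=0$ sees squares of side $a_j$ around the objects of $j$. Link costs are positive precisely when sides increase away from the root.

The plan is as follows. A lattice of large squares leaves a grid of narrow streets. The shared caches are forced to occupy the junctions, where they write down a coloring. One branch of the tree fixes their exact positions, and another checks the gaps between neighbors.

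**States and contacts.** Fix a coloring problem. Each position $v\in(\mathbb Z/n)^2$ has three *states* if it is active, one per color, and a single state otherwise. Each state $u$ has four *faces* $(u,E),(u,W),(u,N),(u,S)$.

For every permitted pair of states $u$ at $v$ and $u'$ at $v+e_1$, we call $\{(u,E),(u',W)\}$ a *contact*. Permitted pairs at $v$ and $v+e_2$ likewise give contacts $\{(u,N),(u',S)\}$. A contact always joins two different states.

The states at a position share the weight $1/n^2$ equally, and so do the contacts on an edge class. On a probe we instead let the three equal-color contacts share $\theta/n^2$ and the other six share $(1-\theta)/n^2$. Denote these weights by $q_u$ and $q_e$. Then
$$\sum_uq_u=1,\qquad\sum_eq_e=2,\qquad\sum_{e\ni(u,X)}q_e=q_u\quad\text{for every face }(u,X). \tag{2}$$

**Lengths.** Define $b_1,b_2$ as $0.26$ plus an offset. Define $p_u^E,p_u^W,p_u^N$ as $0.12$ plus an offset. All offsets are distinct numbers of the form $100^{-m}$, $m\ge3$. Define $a_u$ and $p_u^S$ by
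$$a_u=p_u^E+p_u^W=p_u^N+p_u^S.$$
Let $t>0$ be a small rational, chosen below, and let $\rho=1/(1+t^2)$. We use the following caches.

| Cache | Side | Approximate side | Size |
|---|---|---|---|
| state $u$ | $a_u$ | $0.24$ | $\rho q_u$ |
| pad $(u,X)$, $X\in\{E,W\}$ | $(1-b_1)/2-p_u^X$ | $0.25$ | $\rho q_u$ |
| pad $(u,X)$, $X\in\{N,S\}$ | $(1-b_2)/2-p_u^X$ | $0.25$ | $\rho q_u$ |
| posts 1 and 2 | $b_1$, $b_2$ | $0.26$ | $\rho$ each |
| spacer of contact $e=\{(u,X),(u',Y)\}$ | $(1-p_u^X-p_{u'}^Y)/3$ | $0.2533$ | $3\rho q_e$ |
| two frames | $0.7$ | $0.7$ | $\rho$ each |

**Lemma 3.3.** *Apart from the two frames, all these caches have different sides. Moreover:*

*(a) If $f,f'$ are sides of pads or posts and $b_1+f+a_u+f'=1$, they belong to the pads $(u,E)$ and $(u,W)$. The same holds with $b_2,N,S$ in place of $b_1,E,W$.*

*(b) If three spacer sides, with repetitions allowed, sum to $1-p_u^X-p_{u'}^Y$, then $\{(u,X),(u',Y)\}$ is a contact. In particular, $u\ne u'$.*

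*Proof.* A nontrivial integer combination of offsets, with coefficients at most 12 in absolute value, is never an integer multiple of $0.01$. Clear the denominators in the equations of (a) and (b). The coefficient of each variable $b_1,b_2,p_u^E,p_u^W,p_u^N$ must then vanish. The same observation separates the sides that have the same approximate value.

In (a), the coefficient of $b_1$ forces both $f$ and $f'$ to be pads of type $E$ or $W$. The remaining coefficients identify them.

In (b), the lengths $p$ of the six faces in the three contacts sum, as linear forms, to $3p_u^X+3p_{u'}^Y$. Each form involves only the variables of its own state, with coefficients summing to one. Hence only $u$ and $u'$ occur. Since a contact joins different states, $u\ne u'$ and every contact joins $u$ to $u'$. The only relation among the four forms of a state is $p^E+p^W=p^N+p^S$. So the three faces of $u$ all equal $X$, and those of $u'$ all equal $Y$. ∎

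**Topology.** The state caches form a chain below the root. Two chains branch from its lower end:

- the *positioning branch* contains the pads, the posts and one frame;
- the *matching branch* contains the spacers and the other frame.

Each chain is ordered by increasing side. Each branch ends in a leaf of size zero. At these two leaves the squares have area fraction at most $0.7^2+7(0.261)^2<1$, so $\tau_i=0$.

Finally, each post and each frame gets an extra child, called its *helper*. The helper is a leaf holding a cache of size $\rho$, attached by a link of cost $(1/2)^\gamma-(t/2)^\gamma$. The tree now has six leaves.

Choose $t\le10^{-3}$ so that $(t/2)^\gamma$ is at most the cost of the link above each post and each frame. Consider the helper of cache $j$ and the value $\tau=(a_j/2)^\gamma-(t/2)^\gamma>0$. At this value the helper has squares of side 1, cache $j$ has squares of side $t$, and all higher caches have radius zero. Since $\rho(1+t^2)=1$, this value is $\tau_i$.

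### 3.2 Helpers force lattices

In Sections 3.2 and 3.3 we consider a perfect placement, and all statements hold almost surely. Let $\Lambda$ be the lattice generated by $(1,t)$ and $(-t,1)$. The next proof uses the classical pinwheel argument for the Pythagorean tiling by two sizes of squares.

**Lemma 3.4.** *The content of each post cache and each frame cache is a translate of $\Lambda$ or of its mirror image.*

*Proof.* The helper's leaf sees a tiling by squares of sides $t$ and 1, with equal intensities. No two small squares touch, because their centers are at distance at least $a_j>t$.

Let $H$ be a small square. Along each of its edges, some unit square extends past an end of that edge. Two such overhangs cannot occur at the same corner, since the squares would overlap. There are four edges and four corners, so each edge has exactly one overhang. Each edge is therefore covered by a single unit square, flush with it at the other end. Up to translation and reflection, $H=[0,t]^2$ and its neighbors are
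$$[t-1,t]\times[-1,0],\quad[-1,0]\times[0,1],\quad[0,1]\times[t,t+1],\quad[t,t+1]\times[t-1,t].$$

Each small square is flush with four corners of unit squares, and each such corner serves at most one small square. The intensities are equal, so every corner of every unit square serves one.

Consider the upper left corner of the first neighbor. Its small square cannot lie on top, where the second neighbor is. It thus lies on the left and equals $H-(1,t)$, with a pinwheel of the same handedness. Repeating this in all four directions produces $H+\Lambda$. These squares and their neighbors fill the plane. ∎

### 3.3 State squares occupy the junctions

Fix one of the two branches, together with the state caches. Call its squares other than frames *street squares*. Their sides lie in $[0.239,0.261]$. State squares have sides below $0.245$, and all other street squares have sides above $0.245$.

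Put $\bar a=\sum_uq_ua_u$. By the table and (2), in either branch
$$\sum_{\text{street caches }j}\kappa_ja_j=\rho(2-\bar a). \tag{3}$$

Use lattice coordinates $(\alpha,\beta)$ along the two generators of the frame lattice, with the frame centers at $(\mathbb Z+\frac12)^2$. The integer points are the *junctions*. The lines $\beta\in\mathbb Z$ are the *rows*, and the lines $\alpha\in\mathbb Z$ are the *columns*.

A street square has its center at distance at least $(0.7+0.239)/2$ from every frame center. Since $t\le10^{-3}$, one of its lattice coordinates is within $0.031$ of an integer. Assign the square to the corresponding row if possible, and otherwise to the corresponding column.

Squares assigned to one row have disjoint $x$-projections, up to endpoints. Indeed, if two projections overlapped, the centers would differ vertically by less than $0.063$, and the squares would overlap. The same holds for $y$-projections in a column.

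**Lemma 3.5.** *State squares correspond bijectively to junctions, each centered within $0.041$ of its junction. If each state square is counted in both its row and its column, the projections in every row and every column tile the line. Exactly three other squares lie between consecutive state squares.*

*Proof.* Put the origin at a junction $J$. Let $U_J$ be the length of $[-\frac12,\frac12]$ left uncovered by the projections assigned to its row, plus the corresponding length for its column. Consecutive junctions differ by exactly 1 in the projected coordinate. By (3), the mean of $U_J$ per junction is therefore $\bar a$.

Let $I=(-0.08,0.08)$. Say that a square assigned to the row or column of $J$ *blocks* $J$ if its projection meets $I$. A square blocks at most one junction.

Suppose a row square $Q$ of side $a_Q$ blocks $J$. A column square whose $y$-projection overlaps that of $Q$ has its center at $|x|<0.032$. Its $x$-projection then contains $I$, so it would overlap $Q$. Hence the $y$-projection of $Q$ is uncovered in the column, and $U_J\ge a_Q$. The same holds with rows and columns exchanged. If nothing blocks $J$, then $U_J\ge2|I|=0.32$.

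In all cases,
$$0.245-U_J\ \le\sum_{\text{state squares }Q\text{ blocking }J}(0.245-a_Q). \tag{4}$$
Equality requires that exactly one state square $Q$ blocks $J$ and that $U_J=a_Q$.

The left side of (4) has mean $0.245-\bar a$. The right side has at most that mean, since there is on average one state square per junction, of mean side $\bar a$. So equality holds at every junction, and every state square blocks a junction.

Say that $Q$ is assigned to the row of $J$. Since $U_J=a_Q$, the row is fully covered on $[-\frac12,\frac12]$, and the column misses exactly the projection of $Q$. No square of another kind blocks $J$, since that would give $U_J>a_Q$. Hence the projection of $Q$ contains $I$, and its center is within $0.041$ of $J$.

Finally, a gap between consecutive state squares has length between $0.67$ and $0.85$. Only three street squares can fill it. ∎

### 3.4 Perfect placements and colorings

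**Proposition 3.6.** *Without a probe, the tree has a perfect placement if and only if the coloring problem has a solution. If it has an almost surely periodic perfect placement, the problem has a periodic solution.*

*Proof.* **From a placement to a solution.** Apply Lemma 3.5 to both branches. They contain the same state squares, each within $0.041$ of a junction. They therefore agree on which state squares are horizontal or vertical neighbors. By the matching branch, every gap between neighbors is a sum of three spacer sides.

Now consider a post in the positioning branch, say in a row. It is the first, second or third square of its gap. Its center is accordingly within $0.06$ of horizontal distance $\frac14$, $\frac12$ or $\frac34$ from the junction on its left.

By Lemma 3.4, its cache also contains its translates by $\pm(1,t')$ and $\pm(-t',1)$, where $t'=t$ or $t'=-t$. These translates are too far from every column to be assigned to one. The first two thus lie in the adjacent gaps of the same row, and the other two lie in the adjacent rows, all in the same position within their gaps. By iteration, this cache occupies that position in every gap of every row, at horizontal spacing exactly 1.

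Suppose the position is the first. Then the right edges of consecutive state squares $u,u'$ are 1 apart, so their gap is $1-p_{u'}^E-p_{u'}^W$. This contradicts Lemma 3.3(b). The third position is excluded in the same way. Every post is therefore in the middle of its gap. It follows that one post cache occupies the rows and the other the columns. Exchanging the axes if necessary, let post 1 occupy the rows.

By Lemma 3.3(a), a state square $u$ is flanked in its row by the pads $(u,E)$ and $(u,W)$, in some order. Measured from the midpoint of the two adjacent posts, it extends by $p_u^E$ in one direction and by $p_u^W$ in the other. This defines its $E$ and $W$ faces. The columns define its $N$ and $S$ faces.

Consecutive midpoints are 1 apart. So the gap between facing faces $(u,X)$ and $(u',Y)$ is $1-p_u^X-p_{u'}^Y$. By Lemma 3.3(b), these faces form a contact.

Along a row, the position label thus changes by $e_1$ at every step or by $-e_1$ at every step. Its first coordinate is constant along columns and $n\ge3$, so all rows have the same orientation. The same holds for columns. After reflections and a translation, the array of states is a solution. Periods of the placement translate the junction lattice, so a periodic placement gives a periodic solution.

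**From a solution to a placement.** Put a symmetric solution on a uniformly random translate of $\Lambda$, which will be the set of junctions. Color permutations act transitively on the states at a position and on the contacts of an edge class. States and contacts therefore have frequencies $q_u$ and $q_e$.

Center the squares of both frames in the cells of this lattice. At a junction $J$ with state $u$, place the square
$$J+[-p_u^W,p_u^E]\times[-p_u^S,p_u^N].$$
In the positioning branch, fill each gap with a pad, a post centered midway between the junctions, and a second pad. In the matching branch, use three copies of the spacer of the contact. In both cases the lengths fit exactly.

It remains to choose the transverse positions. Center each middle square on its row or column. Arrange the four squares next to a state square as a pinwheel:

- the right neighbor is flush with its top edge;
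- the upper neighbor is flush with its left edge;
- the left neighbor is flush with its bottom edge;
- the lower neighbor is flush with its right edge.

These five squares have disjoint interiors. All street squares stay within $0.14$ of their row or column, while the frames stay farther than $0.148$ away. Near a junction, the two strips of half-width $0.14$ intersect in a region met only by those five squares. Hence neither branch has a conflict.

Each post or frame cache is a translate of $\Lambda$, and its helper completes the Pythagorean tiling. All intensities are those prescribed. ∎

### 3.5 Proofs of the theorems

*Proof of Theorem 3.1.* There is a Wang tile set that tiles the plane but has no periodic tiling [9, 10]. By Propositions 2.2 and 3.6, its tree has a perfect placement but no almost surely periodic one. Proposition 2.1 gives (a).

For $\gamma=1$, the tree has rational data computable from the tile set, and $c^*=c_0$ exactly when the set tiles the plane. Berger proved that this is undecidable [9], which gives (b). ∎

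*Proof of Theorem 3.2.* We use the following theorem of Aubrun and Sablik [15] and of Durand, Romashchenko and Shen [16].

> Let $Y\subseteq\{0,1\}^{\mathbb Z}$ be defined by a recursively enumerable list of forbidden words. There is a Wang tile set with marked tiles whose patterns of marks are exactly the arrays $(y_{z_1})_{z\in\mathbb Z^2}$ with $y\in Y$.

The idea of encoding a non-computable number as a maximal frequency is due to Hochman and Meyerovitch [17]. Let
$$\theta^*=\tfrac12-\sum_{k\ge1:\ \text{machine }k\text{ halts}}4^{-k}.$$
This number is not computable, but it is the limit of a computable non-increasing sequence of rationals $\theta_l$. For all $l$ and $m$, forbid every word of length $m$ with more than $\theta_lm+1$ ones. In the resulting set $Y$, each word of length $m$ has at most $\theta^*m+1$ ones. Moreover, $Y$ contains the sequence $\lfloor(k+1)\theta\rfloor-\lfloor k\theta\rfloor$ for every $\theta\in[0,\theta^*]$.

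Build the coloring problem with a probe, and then its tree. Only the sizes of the probe's spacers depend on $\theta$. No $\tau_i$ depends on $\theta$, so $c_0(\theta)$ is affine.

If $\theta\le\theta^*$, the sequence above gives a symmetric solution whose probe has equal colors with probability $\theta$. Its contact frequencies are the $q_e$. The construction in Proposition 3.6 then gives a perfect placement.

Conversely, the decoding in Proposition 3.6 applies unchanged to a perfect placement of this tree. By the proof of Lemma 3.3(b), each contact is filled with three copies of its own spacer. Probe edges with equal colors thus have intensity $\rho\theta/n^2$. The word bound limits their density in every realization to $\rho\theta^*/n^2$. Hence $\theta\le\theta^*$, and Proposition 2.1 completes the proof. ∎

## 4. General networks under an arbitrary norm

The tree construction relies on the geometry of squares. If routes need not form a tree, we can do without it.

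Fix any norm on $\mathbb R^d$, $d\ge2$. Choose units and an integer $A$ such that $\|x\|_\infty\le\|x\|\le A\|x\|_\infty$. Call a set *2-separated* if its points are at mutual distance at least 2. Let $\nu(\ell)$ be the largest size of such a set in $[0,\ell)^d$, and let $\Delta=\lim_{\ell\to\infty}\nu(\ell)/\ell^d$. Subdividing a large cube, and repeating a packing with margins, give
$$\Delta\ell^d\le\nu(\ell)\le\Delta(\ell+2)^d. \tag{5}$$

**Theorem 4.1.** *Fix the norm, $d\ge2$ and $\gamma>0$. There are three constants with the following property. Consider the networks whose caches have equal sizes summing to $\Delta$, and in which each ingress reaches just two caches, at cost 1, and the repository, at a cost equal to one of the three constants. Within this class it is undecidable whether $c^*=c_0$. On some network of the class, every piecewise periodic placement costs more than $c^*$.*

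The stored objects will form a densest packing of unknown structure. The cache holding an object will tell it approximately where it is.

### 4.1 The network

Let $s$ be a large integer depending only on the norm. Put
$$K=\nu(s),\qquad R=2As^2,\qquad D=6R.$$
Take a coloring problem without a probe. Replace its period by a multiple $n\ge12A+2$.

Divide the torus $\mathbb R^d/ns^2\mathbb Z^d$ into *blocks* of side $s^2$, indexed by $(\mathbb Z/n)^d$. Divide each block into *cells* of side $s$. The first two coordinates of a block index give its position in the coloring problem. A *tag* is a cell together with a number in $\{1,\dots,K\}$.

There is one cache for each tag and each of the three colors. For caches $j,j'$, define $D_{jj'}$ by the first applicable rule:

1. $D_{jj'}=D$ if they have the same tag, or the same block and different colors, or blocks differing by $\pm e_1$ or $\pm e_2$ and colors that violate the mark between them.
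2. $D_{jj'}=R$ if the centers of their cells are at torus distance at least $R+As$.
3. $D_{jj'}=2$ otherwise.

For every pair $j\ne j'$, create an ingress that reaches these two caches at cost 1 and the repository at cost $1+(D_{jj'}/2)^\gamma$. The network is computable from the coloring problem, since the norm enters only through fixed finite data.

By (5), every cache has size at most $1/(3(ns^2)^d)$. Any two caches therefore fit on a grid of spacing $ns^2\ge D$. Thus $\tau_i=0$, and each ingress alone attains its term of $c_0$. A placement is conflict-free exactly when any two stored objects, in caches $j$ and $j'$ (possibly equal), are at distance at least $D_{jj'}$.

### 4.2 Proof of Theorem 4.1

As in Section 3.5, it suffices to prove the analogue of Proposition 3.6.

**From a solution to a placement.** View largest 2-separated subsets of growing cubes from a uniform point, and take a weak limit. This gives a stationary 2-separated set of intensity $\Delta$.

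Overlay an independent, uniformly shifted copy of the periodic system of cells and blocks. Color the blocks by a symmetric solution, constant in the coordinates beyond the first two. Inactive sites receive arbitrary colors before symmetrization. Number the points of each cell lexicographically, adding an independent uniform shift modulo $K$. Each point now has a tag and a color, and all caches have equal intensity.

Two points subject to rule 1 lie in blocks whose unreduced indices differ by at least $n-1$ in some coordinate. Their distance is at least $(n-2)s^2\ge D$. Rule 2 holds because each point is within $As/2$ of the center of its cell. Rule 3 holds by construction. The placement is perfect.

**From a placement to a solution.** Let $V$ be the set of objects of a perfect placement. It is 2-separated and has intensity $\Delta$.

Almost surely, every cube of the standard grid of side $s$ contains at least $\nu(s-4)$ points of $V$. Indeed, suppose a cube has fewer with probability $\varepsilon>0$. In each deficient cube of $[0,Ms)^d$, replace its points by $\nu(s-4)$ separated points in the concentric cube of side $s-4$. The set remains 2-separated. Its expected size is at least $\Delta(Ms)^d+\varepsilon M^d$, which contradicts (5) for large $M$.

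Write $b(x)$ for the block in the tag of $x\in V$.

**Claim.** *Let $x\in V$ and $w\in\{0,\pm e_1,\pm e_2\}$. More than half of the tags of block $b(x)+w$ occur at distance less than $R$ from $x$.*

The open ball $B(x,R)$ contains at least $\omega(R-As)^d/s^d$ grid cubes. The points of $V$ in this ball have distinct tags, by rule 1. By rule 2, the centers of their cells are within $R+As$ of the center of the cell of $x$. Call all tags of such cells *eligible*. There are at most $K\omega(R+2As)^d/s^d$ eligible tags, and they include all tags of block $b(x)+w$.

By (5), the number of eligible tags missing from the ball is at most
$$\Delta\omega\Big[(1+2/s)^d(R+2As)^d-(1-4/s)^d(R-As)^d\Big]=O(s^{2d-1}).$$
A block has $Ks^d\ge\Delta s^{2d}$ tags. The claim follows once $s$ is large enough.

Write $x\sim x'$ if $b(x)=b(x')$ and $\|x-x'\|<2R$. We then have
$$b(x)=b(x')\ \text{ and }\ \|x-x'\|<4R\quad\Longrightarrow\quad x\sim x'. \tag{6}$$
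To see this, note that the two majorities given by the claim share a tag. The two points carrying it are at distance less than $6R=D$, so they coincide. That point is at distance less than $R$ from both $x$ and $x'$.

By (6), $\sim$ is an equivalence relation. By rule 1, each class has a single color. For $k=1,2$, let $T_k$ send the class of $x$ to the class of any $y$ with $\|y-x\|<R$ and $b(y)=b(x)+e_k$. The claim provides such a $y$. By (6), $T_k$ is well defined, the analogous move by $-e_k$ is its inverse, and $T_1T_2=T_2T_1$.

Fix a class $C$, and give $z\in\mathbb Z^2$ the color of $T_1^{z_1}T_2^{z_2}C$. By rule 1 this respects all marks, after the translation determined by the block of $C$. We have obtained a solution.

If the placement is periodic, there are finitely many classes modulo its periods, and $T_1,T_2$ permute them. The solution is then periodic. ∎

## 5. Conclusions

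The simple optimum of equi-depth trees depends on the equality of cache sizes within each level. Without it, six leaves and uniform demand suffice to exclude every piecewise periodic optimum and to make the private-chain comparison undecidable. With general routes, the same happens for every norm in every dimension $d\ge2$.

Our networks have many caches with finely tuned sizes, and we prove no hardness of approximation. The results suggest that guarantees for general networks should be approximate ones. It remains open how few leaves suffice, and whether the tandem with arrivals at both nodes always has a piecewise periodic optimum under uniform demand.

## Appendix A. Proof of Proposition 2.1

In a perfect placement, the saving of almost every request equals the right side of (1). Indeed, the balls are disjoint, and they cover almost every point when $\tau_i>0$. The expected cost per unit volume is therefore $c_0$.

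Divide $[0,L]^d$ into cubes of side $\ell$. In each, use an independent sample restricted to the concentric cube of side $\ell-1$. Only requests within a bounded distance of the cube boundaries are affected. By the law of large numbers, with probability tending to one as $L\to\infty$, the sizes are respected and the normalized cost is at most $c_0+O(1/\ell)$. Hence $c_L\to c_0$.

Conversely, take placements with $L\to\infty$ whose normalized costs tend to $c_0$. Each unused slot adds a positive constant to the bound obtained from (1), so only $o(L^d)$ slots are unused. Order the objects arbitrarily. For each ingress,
$$\sum_y\psi_y-\max_y\psi_y=\sum_y\min\Big(\psi_y,\max_{y'<y}\psi_{y'}\Big),$$
and the integral of this function over $\mathbb R^d$ is $o(L^d)$.

Fix $\delta>0$ and shrink all balls by the factor $1-\delta$. An object whose shrunken ball meets an earlier one contributes at least a positive constant, depending on $\delta$, to that integral. There are thus only $o(L^d)$ such objects. Delete them, and dilate the remaining placement by $1/(1-\delta)$.

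Letting $\delta\to0$ slowly, we obtain conflict-free placements whose densities tend to $\kappa_j$. View each from a uniformly random point of its cube. Conflict-free placements form a compact space under local convergence, with uniformly bounded local counts. A subsequential weak limit is therefore stationary, conflict-free and of intensities $\kappa_j$.

For a piecewise periodic placement, integrate (1) over a period of each piece. This gives cost at least $c_0$. Equality forces every piece to be conflict-free and the average densities to equal $\kappa_j$. Choose a piece according to its volume fraction and translate it uniformly over a period. The result is an almost surely periodic perfect placement. ∎

## Appendix B. Proof of Proposition 2.2

For each $z\in\mathbb Z^2$, create a triangle of "$\ne$" edges with vertices *true*, *false* and *neutral*. Join corresponding vertices of neighboring triangles by "$=$" edges. For each tile, add a vertex at $z$ joined to *neutral* by "$\ne$". It acts as a Boolean variable.

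The requirements that exactly one tile is chosen at $z$, and that neighboring tiles match, form a periodic family of local clauses. For the probe, add a variable constrained to be true exactly when the chosen tile is marked, and join it to *true* by the probe edge. Impose all clauses with the usual gadgets of the reduction from satisfiability to 3-coloring [14].

Draw this graph periodically in the plane, with finitely many crossings per period. Subdivide edges with "$=$" edges so that only "$=$" edges cross. Replace each crossing by the planar crossover gadget of [14]. This gadget forces opposite terminals to have equal colors and permits every such assignment.

Finally, realize the periodic plane graph on a sufficiently fine grid. Each vertex becomes a connected set of active sites with "$=$" marks inside. Two such sets are adjacent along exactly one grid edge for each graph edge between them, and that grid edge inherits the mark.

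Every solution determines a tiling by a local periodic rule, and every tiling arises in this way. Periodic solutions therefore give periodic tilings. ∎
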